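# A Nearly Linear-Time Approximation Scheme for Partitioning a Sequence of Integer Points into Any Number of Clusters of Given Total Cardinality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of $N$ points in $q$-dimensional space is to be split into $L$ successive clusters with unknown centers and one cluster centered at the origin, so that the sum of squared distances to the centers is minimal. The $L$ clusters must contain exactly $M$ points in total, and the gaps between the indices of these points must lie in a given range. The known algorithm for this strongly NP-hard problem has factor 2 and running time exponential in $L$. For integer coordinates bounded by $D$, we give a randomized $(1+\varepsilon)$-approximation algorithm with running time $\varepsilon^{-O(1/\varepsilon)}qN\log^{O(1)}(NqD)$. We also give a deterministic one with running time $(q/\varepsilon)^{O(q)}N\log^{O(1)}(NqD)$. Neither bound depends on $L$, $M$ or the gap range, and every constraint is satisfied exactly. Classical least-squares segmentation is a special case.

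**Keywords:** Clustering · Sequence · Structural constraints · Approximation scheme · Nearly linear time · Lagrangian relaxation

## 1 Introduction

This paper concerns the sequence partitioning problem of Kel'manov, Mikhailova, Khamidullin and Khandeev [1]. Its aim is to approximate the problem to any fixed accuracy in time nearly linear in the length of the sequence.

The problem models the recovery of a train of unknown, quasiperiodically repeated pulses from a noisy record. A long record may contain many different pulses, but the algorithm of [1] is polynomial only when their number is fixed. Its authors ask for faster approximation algorithms when the number of clusters is not fixed, and for subclasses on which faster algorithms exist. We show that nearly linear time suffices on the whole class of integer instances, up to a factor polynomial in the bit length of a coordinate.

## 2 Problem Formulation, Complexity, and Related Problems

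Let $\|\cdot\|$ be the Euclidean norm and $\mathcal N=\{1,\dots,N\}$. For nonempty $Q\subseteq\mathcal N$, let $\bar y(Q)$ be the mean of the points $y_n$, $n\in Q$.

*Problem 1.* The input consists of points $y_1,\dots,y_N\in\mathbb Z^q$ with coordinates at most $D$ in absolute value, and positive integers $T_{\min}\le T_{\max}\le N$, $L$ and $M$. Choose $\mathcal M=\{n_1<\dots<n_M\}\subseteq\mathcal N$ with
$$T_{\min}\le n_{i+1}-n_i\le T_{\max},\qquad i=1,\dots,M-1,\tag{1}$$
and cut the list $n_1,\dots,n_M$ into $L$ nonempty consecutive parts $\mathcal M_1,\dots,\mathcal M_L$, minimizing
$$F=\sum_{l=1}^L\sum_{n\in\mathcal M_l}\|y_n-\bar y(\mathcal M_l)\|^2+\sum_{n\notin\mathcal M}\|y_n\|^2 .$$

We assume $L\le M$ and $(M-1)T_{\min}<N$, so that a solution exists. The optimum is denoted by $F^*$.

The problem describes an object that passes through $L$ active states in turn. In each state it repeatedly emits the same unknown vector, and between emissions it emits zero. Under white Gaussian noise, minimizing $F$ is maximum likelihood estimation of the vectors and of the emission times.

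When $T_{\min}=T_{\max}=1$ and $M=N$, Problem 1 is *least-squares segmentation*: the best approximation of a sequence by $L$ constant pieces. For $q=1$ this is also called V-optimal histogram construction.

**Proposition 1** [1, 2]. *Problem 1 is strongly NP-hard, even for $L=1$.*

For $L=1$ the values of $F$ are multiples of $1/M$. Hence a deterministic scheme polynomial in both the input size and $1/\varepsilon$ would imply $\mathrm P=\mathrm{NP}$.

## 3 Known and Obtained Results

For general $L$, a 2-approximate solution can be found in $O(LN^{L+1}(MN+q))$ time [1]. For $L=1$ the same factor was obtained earlier in [3]. For $L=1$ and fixed $q$, there are an approximation scheme with running time $O(MN^3\varepsilon^{-q/2})$ [4] and an exact pseudopolynomial algorithm [5].

Segmentation is solved exactly by Bellman's dynamic program [6], which is quadratic in $N$. The approximation scheme of Guha, Koudas and Shim [7] takes linear time plus a term cubic in $L$; see [8] for a strongly polynomial variant. The linear-time algorithm of [9] uses more than $L$ pieces. Even for segmentation, we know of no earlier scheme that is nearly linear for every $L$ and respects the number of pieces.

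Our result, Theorem 1 in Section 5, is a $(1+\varepsilon)$-approximation for Problem 1 in two versions:

- a randomized algorithm with running time $\varepsilon^{-O(1/\varepsilon)}qN\log^{O(1)}(NqD)$ and success probability at least $1-1/N$;
- a deterministic algorithm with running time $(q/\varepsilon)^{O(q)}N\log^{O(1)}(NqD)$, which is fully polynomial for fixed $q$.

Finding the centers is the easier part. The main obstacle is that a dynamic program must know the last selected index, the number of selected points and the number of clusters. This gives up to $NML$ states, and each of the three quantities enters a hard constraint. We treat them as follows.

1. A solution can be deformed slightly so that it crosses each cut of a binary subdivision of $\mathcal N$ through one of polylogarithmically many *gates*.
2. The number of points is tracked exactly by fast convolution.
3. The number of clusters is not tracked. We track only rounded values of the cost and of a Lagrangian reduced cost. These determine the number of clusters up to an error, and we show that some nearly optimal solution has that many clusters to spare.

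Several tools are borrowed. The sampling in Lemma 1(a) follows [10, 11]. Gates play the role of Arora's portals [12]. Exchanging parts of two paths at nested edges is familiar from Monge shortest paths [13]. The use of the Stromquist–Woodall theorem [14] to combine solutions under several budgets follows [15].

## 4 Fundamentals of Algorithm

Write $\tau=T_{\min}$ and $T=T_{\max}$, and put $y_n=0$ for $n\notin\mathcal N$. Assume that $1/\varepsilon\ge8$ is an integer and that $M\ge2$; for $M=1$ one selects the longest point. The symbol $\tilde O$ hides a fixed power of $\varepsilon^{-1}\log(NqD)$. The *energy* of an index set $J$ is $E(J)=\sum_{n\in J}\|y_n\|^2$.

A *path* is a nonempty increasing sequence of indices, called its *vertices*, with gaps in $[\tau,T]$. Two consecutive vertices form an *edge*. A *layout* $S$ is a path cut into consecutive *runs*, each with an arbitrary center in $\mathbb R^q$. It has $m(S)$ vertices and $\ell(S)$ runs. A vertex $n$ with center $x$ costs $\|y_n-x\|^2$, any other index costs $\|y_n\|^2$, and $c(S)$ is the total cost.

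Recall the identity
$$\sum_{n\in Q}\|y_n-x\|^2=\sum_{n\in Q}\|y_n-\bar y(Q)\|^2+|Q|\,\|x-\bar y(Q)\|^2.\tag{2}$$
By (2), a layout with $M$ vertices and at most $L$ runs yields, after splitting runs, a solution of Problem 1 with $F\le c(S)$.

### Candidate centers

The *span* of a run is the interval from its first vertex to its last.

**Lemma 1.** *In time $\tilde O(\kappa qN)$ one can construct sets $\mathcal X(n)\subset\mathbb R^q$, $n\in\mathcal N$, of size at most $\kappa$ with the following property. The centers of a layout $S$ can be changed so that the center of each run lies in $\mathcal X(n)$ for every $n$ in its span, and the cost is at most $(1+\varepsilon)c(S)$. There are two constructions:*

*(a) a randomized one with $\kappa=\tilde O(\varepsilon^{-O(1/\varepsilon)})$, which has the property for any fixed $S$ with probability at least $1-1/N$;*

*(b) a deterministic one with $\kappa=\tilde O((q/\varepsilon)^{O(q)})$, which has it for all $S$.*

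*Proof.* We build a list $\mathcal X_s\ni0$ for every $s\in\mathcal N$. Let $2^{\nu(s)}$ be the largest power of two dividing $s$. Let $\mathcal X(n)$ be the union of the $O(\log N)$ lists with $|n-s|<2^{\nu(s)}$.

For each power of two $\Gamma\in[1,2NqD^2]$, take the largest interval around $s$ whose parts strictly to the left and to the right of $s$ each have energy at most $\Gamma$. Call these intervals the *windows* of $s$.

Consider a run $Q$ with span $I$ and mean $\bar y$. Let $s\in I$ maximize $\nu$. Then $\mathcal X_s\subseteq\mathcal X(n)$ for all $n\in I$. Put $\sigma=\sum_{Q}\|y_n-\bar y\|^2$ and $u=E(I\setminus Q)$. Spans are disjoint, so by (2) it suffices to find $x\in\mathcal X_s$ with
$$|Q|\,\|x-\bar y\|^2\le\varepsilon(\sigma+u).\tag{3}$$
Suppose that $x=0$ fails. We have $E(I)=\sigma+u+|Q|\|\bar y\|^2\ge1$, and some window $K\supseteq I$ has $E(K)\le5E(I)$. Therefore
$$|Q|\,\|\bar y\|^2\ge\varepsilon E(K)/10.\tag{4}$$

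(a) A *draw* from a window is $0$ with probability $1/2$. Otherwise it is a point of the window, chosen with probability proportional to its energy. A candidate is the mean of $k=5/\varepsilon$ independent draws.

For $n\in Q$, put $y'_n=0$ if $\|y_n\|^2<\varepsilon\|\bar y\|^2/16$, and $y'_n=y_n$ otherwise. In the first case $\|y_n-\bar y\|\ge3\|\bar y\|/4$. Hence
$$\sum_Q\|y'_n-y_n\|^2\le\varepsilon\sigma/9,\qquad \sum_Q\|y'_n-\bar y\|^2\le16\sigma/9.$$
Let $x$ be the mean of $k$ independent uniform choices among the $y'_n$. The left side of (3) has expectation at most $\varepsilon\sigma/9+16\sigma/(9k)\le\varepsilon\sigma/2$. So (3) holds with probability at least $1/2$.

By (4), a draw from $K$ takes each value with at least $\varepsilon^2/320$ times the probability that a uniform $y'_n$ does. Thus a candidate satisfies (3) with probability at least $\frac12(\varepsilon^2/320)^k$. Taking $\varepsilon^{-O(1/\varepsilon)}\log N$ candidates from each window of positive energy makes the failure probability at most $N^{-2}$ per run. Draws are made by binary search in the prefix energies.

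(b) For each dyadic interval $H$ of positive energy and each coordinate, compute $O(1/\varepsilon)$ energy-weighted quantiles of that coordinate. Choose them so that they meet every closed real interval carrying at least $\varepsilon E(H)/80$ of the weight. Their Cartesian product is the set of *base points* of $H$.

Split each window of $s$ into $O(\log N)$ dyadic intervals, and collect their base points and the origin. Let $G=\lceil\sqrt{8q/\varepsilon}\,\rceil$. For each collected point $z$ and each power of two $\rho\in[1/N,\,6\sqrt qD]$, put the grid $z+(\rho/G)\{-G,\dots,G\}^q$ into $\mathcal X_s$.

Let $V=\sigma/|Q|$. We claim that some collected $z$ has $\|z-\bar y\|_\infty\le\sqrt{8V}$. If $\|\bar y\|^2\le8V$, take the origin. Otherwise, at least half of the points of $Q$ lie within $\sqrt{2V}$ of $\bar y$, and these have norm at least $\|\bar y\|/2$. By (4) their energy is at least $\varepsilon E(K)/80$. They carry at least the same fraction of the energy of some dyadic part of $K$, and this part supplies $z$.

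If $V=0$, then $z=\bar y$. Otherwise $1/(2N)\le V\le qD^2$. The grid with $\sqrt{8V}\le\rho<2\sqrt{8V}$ then has a point within squared distance $q\rho^2/(4G^2)\le\varepsilon V$ of $\bar y$. ∎

### Combining two layouts

Let $\Lambda$ be the least power of two not smaller than $\max\{F^*,1/4\}$. Scan $\mathcal N$ from the left and cut it into *cells*. Each cell is a maximal interval of energy at most $\varepsilon\Lambda$, or a single index of larger energy. Any two adjacent cells have total energy above $\varepsilon\Lambda$.

Fix an optimal layout $S^\circ$ with $M$ vertices and $L$ runs. Its first vertex lies in one of the first $O(1/\varepsilon)$ cells, say $I_1$. Its last vertex lies in one of the last $O(1/\varepsilon)$ cells, say $I_2$. The algorithm will try all possibilities for $\Lambda,I_1,I_2$.

If $I_1=I_2$, then every feasible solution has $F\le E(\mathcal N)\le F^*+\varepsilon\Lambda$. Assume therefore that $I_1$ precedes $I_2$. Let $\mathcal F$ be the family of all layouts, with any numbers of vertices and runs, that start in $I_1$ and end in $I_2$.

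We use the following theorem of Stromquist and Woodall [14]. *Given $k$ finite nonatomic measures on an interval and $\theta\in[0,1]$, some union of at most $k$ subintervals carries exactly the fraction $\theta$ of each measure.*

**Lemma 2.** *Let $S,S'\in\mathcal F$.*

*(a) Suppose $\theta\in[0,1]$, $(1-\theta)m(S)+\theta m(S')=M$ and $\lambda\ge0$. Write $f=c+\lambda\ell$. Then some $S''\in\mathcal F$ with $M$ vertices satisfies*
$$f(S'')\le(1-\theta)f(S)+\theta f(S')+2\varepsilon\Lambda+27\lambda .$$

*(b) Suppose $m(S)=m(S')=M$ and $\Delta=\ell(S)-\ell(S')\ge104d$ for an integer $d\ge1$. Then some $S''\in\mathcal F$ with $M$ vertices satisfies*
$$\ell(S'')\le\ell(S)-d,\qquad c(S'')\le c(S)+\frac{104d}{\Delta}\,c(S')+2\varepsilon\Lambda .$$

*Proof.* List the union of the two vertex sets in increasing order. Cut the list between any two neighbors that belong to a common path, and call the resulting blocks *pieces*. A piece is either one common vertex or a block of vertices belonging alternately to $S$ only and to $S'$ only. In each piece the numbers of vertices of $S$ and $S'$ differ by at most one.

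Consider the piece containing the later of the two first vertices, and the piece containing the earlier of the two last vertices. Each of them contains vertices of both paths. Call them, and all pieces between them, *inner*. The other pieces are single vertices in $I_1$ or $I_2$. Their total energy is at most $2\varepsilon\Lambda$, since a one-index cell contains no such piece.

*Choosing pieces.* In every piece choose either the vertices of $S$ or those of $S'$, with their centers. We claim that the chosen inner vertices form a path.

Let $p<p'$ be consecutive among them. If they lie in one piece or are neighbors in the list, they form an edge of $S$ or $S'$. Otherwise there is a cut between them. The two neighbors at that cut form an edge, so $p'-p\ge\tau$. The vertices strictly between $p$ and $p'$ are unchosen. They all belong to the same path only, say to $S$, because two neighbors of different kinds share a piece and one of them is chosen. So $S'$ has no vertex strictly between $p$ and $p'$. It has vertices in the first and last inner pieces, so one of its edges covers $[p,p']$. Hence $p'-p\le T$.

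If $j$ outer vertices were chosen on the left, discard them and prepend $j$ vertices at spacing $\tau$, as one run with center $0$. The first inner piece is preceded by at least $j$ edges of one path, so the result still starts in $I_1$. Do the same on the right. We obtain a layout in $\mathcal F$ with the chosen number of vertices, and this repair adds at most $2\varepsilon\Lambda$ to the cost.

Let $s_P$ and $s'_P$ be the numbers of runs of $S$ and $S'$ that start in the piece $P$. Suppose the choice switches between $S$ and $S'$ at most 24 times. Then the new layout has at most 27 more runs than there are chosen run starts: one per switch, one at the first inner vertex, and two for the repair.

(a) Represent the pieces by consecutive unit intervals. For each of the two layouts, spread its vertex count, its cost and its number of run starts in $P$ uniformly over the interval of $P$. Apply [14] to these six measures. This assigns to every piece a fraction $\varphi_P$ with which it is taken from $S'$, and at most 12 fractions are not integral.

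The fractional vertex count equals $M$. This is one equation in the nonintegral $\varphi_P$, with coefficients in $\{0,\pm1\}$ and an integral right side. Its solutions in the unit cube form a polytope with integral vertices. So we can round the fractions, keeping the count and not increasing any one prescribed linear function of them.

The rounded choice has at most 24 switches, two for each endpoint of the six subintervals. Taking the cost plus $\lambda$ times the number of run starts as the linear function proves (a).

(b) Call $P$ *rich* if $s_P\ge3$. A rich piece contains $s_P-1$ whole consecutive runs of $S$, and hence at least $s_P/4$ disjoint pairs of adjacent runs. These runs avoid $S'$, so their total energy over all rich pieces is at most $c(S')$.

If $\sum_{P\text{ rich}}s_P\ge\Delta/2$, there are at least $\Delta/8$ such pairs. Replace each of the $d$ lightest pairs by one run with center $0$. This costs at most $8d\,c(S')/\Delta$, and we are done.

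Otherwise put $\tilde s_P=0$ on rich pieces and $\tilde s_P=s_P$ elsewhere. In every piece with $s'_P\ge3$, merge the first $s'_P-1$ runs of $S'$ starting there into one run with center $0$. These runs avoid $S$, so $c(S')$ grows by at most $c(S)$. Now
$$|\tilde s_P-s'_P|\le2,\qquad \sum_P(\tilde s_P-s'_P)\ge\Delta/2.$$

Proceed as in (a) with $\theta=104d/\Delta$, with $\tilde s$ in place of $s$, and with the cost as the linear function. In terms of the original $S'$, the resulting cost is at most
$$(1-\theta)c(S)+\theta\,(c(S')+c(S))+2\varepsilon\Lambda,$$
as required. Since $s_P\ge\tilde s_P$, the number of runs falls by at least $\theta\Delta/2-2\cdot12-27=52d-51\ge d$. ∎

From now on, let $d$ be the least positive integer such that no layout in $\mathcal F$ with $M$ vertices and at most $L-d$ runs costs $F^*+3\varepsilon\Lambda$ or less. Then $d\le L$, and we can fix $S^*\in\mathcal F$ with
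$$m(S^*)=M,\qquad \ell(S^*)\le L-d+1,\qquad c(S^*)\le F^*+3\varepsilon\Lambda.\tag{5}$$

**Corollary 1.** *Let $0\le\lambda\le\varepsilon\Lambda/(104d)$ and $f=c+\lambda\ell$. If $S,S'\in\mathcal F$, $\theta\in[0,1]$ and $(1-\theta)m(S)+\theta m(S')=M$, then*
$$(1-\theta)f(S)+\theta f(S')\ge\lambda L-4\varepsilon\Lambda .$$

*Proof.* Let $R\in\mathcal F$ have $M$ vertices, and put $\Delta=L-\ell(R)$. If $\Delta<104d$, then $\lambda\Delta\le\varepsilon\Lambda$. Otherwise apply Lemma 2(b) to $S^\circ$ and $R$. The definition of $d$ gives $104d\,c(R)/\Delta>\varepsilon\Lambda$, so $c(R)>\lambda\Delta$. In both cases $f(R)\ge\lambda L-\varepsilon\Lambda$. Now use Lemma 2(a) and $27\lambda\le\varepsilon\Lambda$. ∎

### Gates

A *gate* is a pair of integers. Let $g=(a,b)$ and $g'=(a',b')$ be gates with $a\le a'$. A *$(g,g')$-fragment* is a path with first vertex in $[a+\tau,b+T]$ and last vertex in $[b',a']$. If $b=b'$, the empty sequence also counts as a fragment. The cost of a fragment with centers is summed over the indices in $(a,a']$.

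Directly from the definition, a $(g,g')$-fragment followed by a $(g',g'')$-fragment is a $(g,g'')$-fragment. The paths of $\mathcal F$ are exactly the fragments between
$$g_0=(a_0,b_0)=(\min I_1-\tau,\ \max I_1-T),\qquad g_1=(a_1,b_1)=(\max I_2,\ \min I_2).$$

Build a binary tree of intervals with root $[a_0,a_1]$. A node $v=[t^-,t^+]$ of length at least $8\tau$ is divided at $t_v=\lfloor(t^-+t^+)/2\rfloor$. Shorter nodes are leaves. The height is at most $h=\lceil\log_2N\rceil+1$. Put $\delta=(\varepsilon/(170h))^2$.

Fix an inner node $v$ and write $t=t_v$. Let $\Gamma$ range over $8\Lambda,4\Lambda,\dots$, down to the first value below $\Lambda/N$. Within the range $(t^--3\tau,t^+]$, define:

- $k^-\le t$, the largest index with $E([k^-,t])>\Gamma$;
- $k^+>t$, the least index with $E((t,k^+])>\Gamma$;
- $K$, the part of the range strictly between $k^-$ and $k^+$, where a missing $k^\pm$ imposes no restriction.

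Then $E(K)\le2\Gamma$. For each modulus $p\in\{\tau,T\}$, a greedy scan cuts the residues $0,\dots,p-1$ into $O(1/\delta)$ intervals, called *strips*, with two properties:

- the residues of $t,k^-,k^+$ form one-element strips;
- for every *wide* strip, meaning one with at least two residues, the indices of $K$ with residues in that strip have energy at most $\delta\Gamma$.

Let $A_{v,\Gamma}$ and $B_{v,\Gamma}$ be the sets of first elements of the strips modulo $\tau$ and modulo $T$, respectively. In the following definitions, $u$ ranges over $v$ and its ancestors.

- $P_v$ consists of the $n\in(t_v-3\tau,t_v]$ with $n\bmod\tau\in A_{v,\Gamma}$ or $n\bmod T\in B_{v,\Gamma}$ for some $\Gamma$.
- $A_v$ consists of the residues modulo $\tau$ of $a_0$ and of the elements of all $P_u$.
- $B_v$ consists of the residues modulo $T$ of $b_1$ and of the elements of all $P_u$, together with all $B_{u,\Gamma}$.
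- $U_v$ consists of the $n\in(t_v-3\tau,t_v]$ with $n\bmod\tau\in A_v$ or $n\bmod T\in B_v$.
- $W_v$ consists of $b_0$, $b_1$, the elements of all $U_u$, and all $n\in(t_u-T,t_u]$ with $n\bmod T\in B_u$.

The *admissible gates* at $t_v$ are the elements of $U_v\times W_v$. Note that $t_v$ and $t_v-\tau$ belong to $U_v$. At the ends of the root only $g_0$ and $g_1$ are admissible. Each node has $\tilde O(1)$ admissible gates. The ranges on one level have total length $O(N)$, so all gates are computed in $\tilde O(N)$ time.

**Lemma 3.** *The vertices of $S^*$ can be moved, keeping their order, runs and centers, so that the cost grows by at most $\varepsilon\Lambda$ and the path becomes a concatenation of fragments between admissible gates, one for each leaf.*

*Proof.* Call a fragment at node $v$ *rigid* if it is empty, or all its gaps equal $\tau$ and its vertices have residues in $A_v$, or all its gaps equal $T$ and its vertices have residues in $B_v$. Call a fragment between $(a,b)$ and $(a',b')$ *anchored* if $a\bmod\tau\in A_v$ and $b'\bmod T\in B_v$.

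The root fragment is anchored. We descend the tree and split each fragment into two that are again rigid or anchored. Let $n_1,\dots,n_m$ be the fragment at $v$, between $(a,b)$ and $(a',b')$, and let $t=t_v$. An edge with $n_i\le t<n_{i+1}$ is the *crossing edge*. It is *short* if its length is below $2\tau$, and *long* otherwise.

There are three ways to split.

1. Suppose there is no crossing edge. Use $(t-\tau,b)$ if all vertices exceed $t$, and $(t,b')$ otherwise. One part is empty.
2. Suppose the crossing edge is long and $[n_{i+1}-T,n_i]$ contains some $\hat b$ with residue in $B_v$. One of $t$ and $t-\tau$ lies in $[n_i,n_{i+1}-\tau]$. Call it $\hat a$ and use $(\hat a,\hat b)$.
3. Suppose a vertex $p$ other than the last lies in $U_v$. Use $(p,p)$.

All these gates are admissible. A rigid fragment can always be split in one of these ways, and its parts are rigid. Splits 1 and 2 turn an anchored fragment into anchored or empty parts. It remains to deform an anchored fragment so that a suitable split applies.

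Let $c$ be its cost. We check at the end that $c\le2\Lambda$. Choose the least available $\Gamma\ge4c$, so that $\Gamma\le8c+\Lambda/N$. Put
$$\alpha_j=n_j-j\tau,\qquad\beta_j=n_j-jT .$$
The gap constraints say exactly that $\alpha_j$ is nondecreasing and $\beta_j$ is nonincreasing. In particular, they are preserved by pointwise maxima and minima of sequences.

The *$\alpha$-lines* are the integers with residue modulo $\tau$ in $A_{v,\Gamma}$, together with the special value $a\le\alpha_1$. The *$\beta$-lines* are the integers with residue modulo $T$ in $B_{v,\Gamma}$, together with the special value $b'-mT\le\beta_m$. Vertices will only move left. Hence the end constraints remain valid as long as these two inequalities do.

*First move.* If the crossing edge is long and $[\beta_{i+1},\beta_i]$ contains a $\beta$-line $z$, then split 2 applies with $\hat b=z+iT$. Suppose it is long and there is no such line.

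Let $z<\beta_{i+1}$ and $z^+>\beta_i$ be the nearest $\beta$-lines. The numbers $j$ with $z<\beta_j<z^+$ form an interval $[j_0,j_1]$ containing $i$ and $i+1$. For these $j$, replace $n_j$ by
$$\max\{z+jT,\ n_{j_0}+(j-j_0)\tau\}.$$
The vertex $n_{j_0}$ stays in place, and the new values $\beta_j$ lie in $[z,z^+)$. We have $z\ge b'-mT$, and $\beta_{j_1+1}\le z$ if $j_1<m$. So the result is a fragment between the same gates.

Each edge starting at a vertex numbered in $[j_0,j_1]$ now has length $\tau$ or satisfies $\beta_{j+1}\le z\le\beta_j$. The new crossing edge, if there is one, is among these. So split 1 or 2 applies, or the crossing edge is short.

*Second move.* Let the crossing edge $(n_i,n_{i+1})$ be short. Take the distance from $\alpha_i$ down to the nearest $\alpha$-line and the distance from $\beta_i$ down to the nearest $\beta$-line. Let $e\ge0$ be the smaller one. Then $e<\tau$, and $p=n_i-e$ lies in $(t-3\tau,t]$. Replace $n_j$ by
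$$\min\{n_j,\ p-(i-j)\tau\}\quad(j\le i),\qquad \min\{n_j,\ p+(j-i)T\}\quad(j\ge i).$$
This is a minimum of two sequences with gaps in $[\tau,T]$, and no special value is passed. So it is a fragment between the same gates. The vertex $p$ now lies on a line, and there are three cases.

- The line is not special. Then $p\in P_v$, and the gate $(p,p)$ gives two anchored parts.
- The new $\alpha_i$ equals $a$. Then $\alpha_1=\dots=\alpha_i=a$, so the left part is rigid. Also $p\equiv a\pmod\tau$, so the right part is anchored.
- The new $\beta_i$ equals $b'-mT$. Then $\beta_i=\dots=\beta_m$, so the right part is rigid. Also $p\equiv b'\pmod T$, so the left part is anchored.

In every case $p\in U_v$, and split 3 applies.

*Cost of a move.* Suppose the fragment costs at most $\Gamma/2$ before the move. Let $J\ni i$ be an interval of vertex numbers whose vertices have residues in one wide strip. Let $O$ be the open interval between the vertex preceding $J$ (or $a$) and the vertex following $J$ (or $a'+1$). It contains $t$. We claim that $O\subseteq K$.

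Indeed, suppose $k^+\in O$. The vertices in $(t,k^+]$ lie in the wide strip, so they differ from $k^+$ and have energy at most $\delta\Gamma$. The unselected indices there cost more than $(1-\delta)\Gamma>\Gamma/2$, a contradiction. The same argument excludes $k^-$.

For the first move, apply the claim to $[j_0,j_1]$. For a second move with $e>0$, apply it separately to the moved vertices with $j\le i$ and to those with $j\ge i$. The former stay in one wide strip modulo $\tau$, and the latter in one wide strip modulo $T$. The vertex preceding all moved ones is fixed, so all old and new positions lie in $K$. Consequently the old positions have energy at most $2\delta\Gamma$, and so do the new ones.

The squared distances between the old and new points therefore sum to at most $8\delta\Gamma$. The unselected energy grows by at most $2\delta\Gamma$. By the triangle inequality, the square root of the cost grows by at most $\sqrt{10\delta\Gamma}$.

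Since $c\le\Gamma/4$, the cost after the first move is still at most $\Gamma/2$. After both moves it is at most
$$c+10\sqrt\delta\,\Gamma\le c+10\sqrt\delta\,(8c+\Lambda/N).$$
While the total cost is at most $2\Lambda$, one level of the tree thus adds at most $170\sqrt\delta\,\Lambda=\varepsilon\Lambda/h$. By (5) and induction, the total never exceeds $\Lambda+4\varepsilon\Lambda<2\Lambda$. ∎

### The auxiliary problem

A *type* at a node is a tuple $(g,g',x,x')$. Here $g=(a,b)$ and $g'=(a',b')$ are admissible gates at the ends of the node, $x\in\mathcal X(a)\cup\{\bot\}$, and $x'\in\mathcal X(a')\cup\{\bot\}$. The last two entries name the center of a run that may continue through the gate. At the ends of the root they equal $\bot$.

In a fragment of this type, the first run may be declared a continuation if its center is $x$. It is then not counted in $\ell$. The entry $x'$ must be $\bot$ or the center of the last run; for an empty fragment it must be $\bot$ or $x$.

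A *rule* at an inner node joins a left fragment of type $(g,\hat g,x,\hat x)$ and a right fragment of type $(\hat g,g',\hat x,x')$. The quantities $c,m,\ell$ are additive under rules. The energy outside the root adds a constant to $c$.

A leaf fragment has at most 11 vertices. For each leaf, type and pair $(m,\ell)$, keep one cheapest fragment in which every vertex $n$ has its center in $\mathcal X(n)$. To find it, use dynamic programming over the last vertex, its center, $m$ and $\ell$. Transitions are minima over the sliding window $[n-T,n-\tau]$, taken for the same center or over all centers. All leaves together take $\tilde O(\kappa^3N+\kappa qN)$ time.

Let $\mathcal K\subseteq\mathcal F$ be the class of layouts assembled by rules from the kept fragments. Apply Lemma 3 to $S^*$, then apply Lemma 1, and then replace the leaf fragments by the kept ones. This gives $\hat S\in\mathcal K$ with
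$$m(\hat S)=M,\qquad \ell(\hat S)\le L-d+1,\qquad c(\hat S)\le F^*+6\varepsilon\Lambda\le2\Lambda.\tag{6}$$
The layout of Lemma 3 does not depend on the random choices. So in version (a) of Lemma 1, such an $\hat S$ exists with probability at least $1-1/N$.

For numbers $\lambda$ and $\mu$, put
$$\Psi(S)=c(S)+\lambda(\ell(S)-L)+\mu(m(S)-M),\qquad r(S)=\Psi(S)-\min_{\mathcal K}\Psi .$$
We call $r(S)$ the *reduced cost*. Let $\xi=\varepsilon\Lambda/416$.

*Problem 2.* Given $\lambda$ and $\mu$, find a list of layouts of $\mathcal K$, each with $M$ vertices, with the following property. For every $S\in\mathcal K$ with $m(S)=M$ and $c(S),r(S)\le4\Lambda$, the list contains $S'$ with $|c(S')-c(S)|\le\xi$ and $|r(S')-r(S)|\le\xi$.

Let $\eta=\varepsilon/(Ch)$ for a sufficiently large constant $C$, and let $\gamma=\eta\Lambda/N$. To *round* a nonnegative number is to replace it by the largest element of $\{0,\gamma,(1+\eta)\gamma,(1+\eta)^2\gamma,\dots\}$ not exceeding it.

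*Algorithm $\mathcal A_1$.*

*Input:* the types, rules and kept fragments, and the numbers $\lambda,\mu$.

**Step 1.** Going up the tree, compute for every type $Z$ the minimum $w(Z)$ of $c+\lambda\ell+\mu m$ over its assembled fragments. Delete the types that have none.

**Step 2.** Charge each rule forming $Z$ from $Z_1,Z_2$ the amount $w(Z_1)+w(Z_2)-w(Z)$. Charge each kept fragment of type $Z$ the amount $c+\lambda\ell+\mu m-w(Z)$.

**Step 3.** Going up the tree, add costs and add charges, rounding both sums at every node. Discard values above $4\Lambda$. For each type and each pair of rounded values, store the set of attainable vertex counts. For a rule, obtain the sums of two such sets by fast convolution.

**Step 4.** For every pair of rounded values at the root whose set contains $M$, recover one layout by backtracking.

*Output:* the recovered layouts.

**Lemma 4.** *Algorithm $\mathcal A_1$ solves Problem 2 in $\tilde O(\kappa^3N)$ time and returns $\tilde O(1)$ layouts.*

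*Proof.* The charges are nonnegative, and their sum over the assembly of $S$ telescopes to $r(S)$. A number $s$ and its rounding $s'$ satisfy $s'\le s\le(1+\eta)s'+\gamma$. The tree has at most $2N$ nodes. By induction, a true total $s$ and its rounded total $s'$ satisfy
$$s'\le s\le(1+\eta)^{h+1}(s'+2N\gamma).$$
For $s'\le4\Lambda$ this gives $s-s'=O(h\eta\Lambda)\le\xi$.

A layout $S$ as in Problem 2 is never discarded. The layout recovered for the same pair of rounded values is the required $S'$.

There are $\tilde O(1)$ rounded values and $\tilde O(\kappa^3)$ rules per node. The vertex counts at a node are bounded by a constant times its length. So convolution and backtracking take $\tilde O(\kappa^3N)$ time per level. ∎

## 5 Approximation Algorithm

The algorithm tries all values of the few unknown parameters. For each choice it finds the multiplier $\mu$ by bisection and solves Problem 2.

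*Algorithm $\mathcal A$.*

*Input:* an instance of Problem 1 and $\varepsilon$.

**Step 1.** Construct the sets $\mathcal X(n)$ of Lemma 1. Record an arbitrary feasible solution.

**Step 2.** Enumerate the powers of two $\Lambda\in[1/4,\,2NqD^2]$ and the $O(\varepsilon^{-2})$ possible pairs of distinct cells $I_1,I_2$. For each choice, construct the gates, types and kept fragments. Perform Steps 3 and 4 for every $\lambda=\varepsilon\Lambda/(104\cdot2^j)$, $j=0,\dots,\lceil\log_2L\rceil$.

**Step 3.** Take $H=(NqD)^{O(1)}$ larger than all values of $c+\lambda\ell$ on $\mathcal K$. Starting from $[\mu_1,\mu_2]=[-H,H]$, bisect until $\mu_2-\mu_1\le\Lambda/N$. Maintain a minimizer $S_1$ of $\Psi$ at $\mu_1$ with $m(S_1)\ge M$, and a minimizer $S_2$ at $\mu_2$ with $m(S_2)\le M$. Minimizers are found by Step 1 of $\mathcal A_1$. If the initial minimizers do not exist or violate these inequalities, skip this choice.

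**Step 4.** Run $\mathcal A_1$ with $\lambda$ and $\mu=\mu_1$. Convert every returned layout with at most $L$ runs into a feasible solution and record it.

*Output:* the recorded solution with the least $F$.

**Lemma 5.** *The output satisfies $F\le F^*+7\varepsilon\Lambda$, where $\Lambda$ is the least power of two not smaller than $\max\{F^*,1/4\}$. With version (a) of Lemma 1 this holds with probability at least $1-1/N$, and with version (b) it always holds.*

*Proof.* If $I_1=I_2$, the solution recorded at Step 1 suffices. Otherwise consider the correct $\Lambda,I_1,I_2$ and the value of $j$ with $d\le2^j<2d$. Then
$$\lambda\le\frac{\varepsilon\Lambda}{104d},\qquad \lambda d>2\xi.\tag{7}$$
Assume that $\hat S$ from (6) exists. It has $M$ vertices, so Step 3 does not skip this choice.

Evaluate $\Psi$ at $\mu_1$. Since $S_2$ is a minimizer at $\mu_2$,
$$\Psi(S_2)\le\Psi(S_1)+(\mu_2-\mu_1)(m(S_1)-m(S_2))\le\Psi(S_1)+\Lambda .$$
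Choose $\theta\in[0,1]$ with $(1-\theta)m(S_1)+\theta m(S_2)=M$. In the corresponding average of $\Psi(S_1)$ and $\Psi(S_2)$, the terms with $\mu_1$ cancel. By Corollary 1 the average is at least $-4\varepsilon\Lambda$. Hence $\min_{\mathcal K}\Psi=\Psi(S_1)\ge-2\Lambda$.

By (6), $\Psi(\hat S)\le2\Lambda$, so $r(\hat S)\le4\Lambda$. By Lemma 4, the list contains a layout $S$ with $M$ vertices whose cost and reduced cost are within $\xi$ of those of $\hat S$. The two layouts have the same number of vertices, so (7) gives
$$\lambda\,(\ell(S)-\ell(\hat S))=(r(S)-r(\hat S))-(c(S)-c(\hat S))\le2\xi<\lambda d .$$
Numbers of runs are integers. Therefore $\ell(S)\le\ell(\hat S)+d-1\le L$, and $S$ is recorded. Its cost is at most $F^*+6\varepsilon\Lambda+\xi\le F^*+7\varepsilon\Lambda$. ∎

**Theorem 1.** *Let the input points have integer coordinates at most $D$ in absolute value, and let $0<\varepsilon\le1/2$. For arbitrary $L$, $M$, $T_{\min}$ and $T_{\max}$ admitting a solution, a feasible solution of Problem 1 with $F\le(1+\varepsilon)F^*$ can be found*

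*(a) with probability at least $1-1/N$, in time $\varepsilon^{-O(1/\varepsilon)}\,qN\log^{O(1)}(NqD)$;*

*(b) deterministically, in time $(q/\varepsilon)^{O(q)}\,N\log^{O(1)}(NqD)$.*

*All implied constants are absolute, and the output in (a) is always feasible.*

*Proof.* Run $\mathcal A$ with accuracy $\varepsilon'=1/\lceil14/\varepsilon\rceil$. For integer points, every value of $F$ is either $0$ or at least $1/2$. If $F^*>0$, then $\Lambda<2F^*$, and Lemma 5 gives $F\le(1+14\varepsilon')F^*\le(1+\varepsilon)F^*$. If $F^*=0$, it gives $F\le7\varepsilon'/4<1/2$, so $F=0$.

Step 2 makes $\tilde O(1)$ choices. Each requires $\tilde O(1)$ bisection steps, one call of $\mathcal A_1$, and $\tilde O(1)$ evaluations of $F$. The total time is $\tilde O(\kappa^3N+\kappa qN)$ arithmetic operations. Substituting the two values of $\kappa$ from Lemma 1 completes the proof. ∎

**Corollary 2.** *For integer inputs, least-squares segmentation into exactly $L$ pieces admits a $(1+\varepsilon)$-approximation within the bounds of Theorem 1, for every $L\le N$.*

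## 6 Conclusion

For integer inputs and any fixed accuracy, Problem 1 can be approximated in time linear in $qN$ up to a power of $\log(NqD)$. This holds for every number of clusters, and no constraint is relaxed. The algorithm is randomized in general dimension. In fixed dimension it is deterministic and fully polynomial.

The power of the logarithm is large and has not been optimized, so we make no claim about practical speed. It remains open whether nearly linear time can be achieved deterministically in general dimension, and whether the dependence on $\log D$ can be removed.
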